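# Up to affine rescaling, every $\mathcal C^2$ function is a piece of an extreme function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Di Summa proved that a piecewise $\mathcal C^2$ extreme function for the one-row Gomory–Johnson infinite group relaxation is piecewise linear. We ask what can be said when only one piece of the function is known. For any number of rows and any right-hand side, we show that every $\mathcal C^2$ function on a sufficiently small box is the restriction of a Lipschitz extreme function, up to a translation, a positive factor and an affine term. In particular, an extreme function can have a nonzero second derivative, which disproves a conjecture of Di Summa. A single piece does rule out extremality when it is curved and long. In one row, the slopes of a strictly convex piece of a continuous extreme function must occur on a set at least four times as large as the piece. Such a piece therefore has length at most $1/4$, and no smaller constant works for all right-hand sides. Without continuity, the corresponding threshold tends to $1/3$ as the right-hand side tends to an integer.

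## 1 Introduction

The infinite group relaxation of Gomory and Johnson [8] is a model for cutting planes that does not depend on the data of a particular integer program. Its valid functions turn rows of a simplex tableau into cuts, and its extreme functions are those that cannot be obtained by averaging other valid functions. We recall the definitions that we need and refer to the survey [4] for background.

Fix $b\in\mathbb R^n\setminus\mathbb Z^n$, and let $I_b$ denote the relaxation with $n$ rows and right-hand side $b$. A function $\pi:\mathbb R^n\to\mathbb R_+$ is *valid* for $I_b$ if $\pi(x^1)+\dots+\pi(x^k)\ge1$ whenever $x^1+\dots+x^k\in b+\mathbb Z^n$. A valid function is *minimal* if no other valid function lies below it. It is *extreme* if it is not the midpoint of two distinct valid functions.

**Theorem 1** (Gomory and Johnson [8]; see [4]). *A function $\pi:\mathbb R^n\to\mathbb R_+$ is minimal valid for $I_b$ if and only if it vanishes on $\mathbb Z^n$, is subadditive, and satisfies $\pi(x)+\pi(b-x)=1$ for every $x$. Such a function is periodic modulo $\mathbb Z^n$.*

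We use two more standard facts [4]. Every valid function lies above a minimal one. The extreme functions are exactly the extreme points of the set $\mathcal M$ of minimal valid functions. By Theorem 1, $\mathcal M$ is convex and compact in the topology of pointwise convergence.

Continuous extreme functions need not be piecewise linear [2, 3]. They are uniformly dense among the continuous minimal functions [5] (see [10] for several rows), and in one row they can interpolate suitable rational data on a finite grid [9]. The approximating functions in these results are piecewise linear, so they say nothing about exact agreement with a curved function on an open set. In the other direction, Di Summa [7] proved that for $n=1$ an extreme function with finitely many $\mathcal C^2$ pieces is piecewise linear. He asked whether the reason is local, and conjectured that no extreme function has a point with nonzero second derivative.

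We study the following question: *which smooth functions can be a piece of an extreme function, and how large can the piece be?* Nothing is assumed about smoothness outside the piece. After permuting coordinates and reducing modulo $1$, we may assume $b_1\in(0,1)$. We write
$$\beta:=\max\{b_1,1-b_1\}.$$
Our first result says that the shape of the piece is unrestricted.

**Theorem 2.** *Let $K\subseteq\mathbb R^n$ be a compact axis-parallel box with side lengths $\ell_1<\beta/3$ and $\ell_2,\dots,\ell_n<1$. Let $g$ be of class $\mathcal C^2$ in a neighborhood of $K$. Then there exist an extreme function $\pi$ for $I_b$, a vector $a$, a number $\lambda>0$ and an affine function $L$ such that*
$$\pi(a+x)=\lambda g(x)+L(x)\qquad\text{for every }x\in K.$$
*If $\ell_1<\beta/4$, then $\pi$ can be chosen Lipschitz continuous.*

Taking $n=1$ and $g(x)=x^2$ disproves the conjecture above for every $b$.

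The size of the piece, however, is restricted. Let $n=1$. We call $s$ a *touching slope* of $\pi$ at $x$ if either $\pi(x+h)\ge\pi(x)+sh-o(|h|)$ as $h\to0$, or $\pi(x+h)\le\pi(x)+sh+o(|h|)$ as $h\to0$. At a point of differentiability, the only touching slope is the derivative. For a measurable set $X$, we denote its Lebesgue measure by $|X|$.

**Theorem 3.** *Let $n=1$, and let $\pi$ be a continuous extreme function that is strictly convex on an open interval $J$. Let $H$ be the set of values taken by $\pi'$ on $J$. Then the set of points of $\mathbb R/\mathbb Z$ at which $\pi$ has a touching slope in $H$ contains a measurable set of measure at least $4|J|$. In particular, $|J|\le1/4$.*

**Theorem 4.** *Let $n=1$, and let $\pi$ be any extreme function that is strictly convex on an open interval $J$. Then $|J|\le(2-\beta)/3$.*

By symmetry, the same bounds hold for strictly concave pieces. For $n=1$, let $\ell(b)$ be the supremum of the lengths of strictly convex pieces of extreme functions for $I_b$. Let $\ell_c(b)$ be the same supremum over continuous extreme functions. The three theorems give
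$$\frac\beta4\le\ell_c(b)\le\frac14,\qquad\qquad\frac\beta3\le\ell(b)\le\frac{2-\beta}3 .$$
As $b\to0$, the two quantities tend to $1/4$ and $1/3$. Thus the constants $4$ and $1/4$ in Theorem 3 are best possible, and its continuity assumption cannot be dropped.

Several ingredients come from earlier work. The fact that additivity forces equal slopes, and the idea of perturbing simultaneously along branches with equal slopes, are due to Di Summa [7]. Our construction uses the interval lemma and the two-slope fill-in of Gomory and Johnson [8]. It determines a Lipschitz function from its slopes outside a null set, in the spirit of [2], and it passes from a knapsack equation to the group problem by adding a linear term, as in the tilting of [1]. Lemma 10 is the usual monotonicity argument of optimal transport.

Theorems 2, 3 and 4 are proved in Sections 2, 3 and 4, respectively. Section 5 lists some open questions.

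## 2 Proof of Theorem 2

We prescribe a valid function on a few sets, which carry four functions $f_0,\dots,f_3$. The first is a multiple of $g$, the second is a paraboloid, the third is built on a Cantor set, and the last is a cone. Additivity relations make each function determine the previous one. The Krein–Milman theorem then supplies the rest of $\pi$.

Let $m=4$ for the Lipschitz statement and $m=3$ for the general one. Replacing $x$ by $-x$ if necessary, we assume $\beta=1-b_1$. We change the first coordinate to $-x_1/\beta$. The period lattice becomes $\Lambda:=\beta^{-1}\mathbb Z\times\mathbb Z^{n-1}$, the right-hand side becomes $\bar b:=(1,b_2,\dots,b_n)$, and the first side of $K$ becomes shorter than $1/m$. We write $\|\cdot\|$ for the $\ell_1$-norm and $e_i$ for the unit vectors.

### 2.1 The building blocks

Choose $0<\delta<\min\{1/16,\ \beta^{-1}-1\}$ such that, after a translation, $K$ lies in the interior of
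$$D_0:=[2\delta,\ 1/m-2\delta]\times[0,1-2\delta]^{n-1}.$$
Choose $\alpha_1,\alpha_2$ within $\delta/20$ of $1/m$. If $m=3$, choose $\alpha_3$ in the same way; if $m=4$, set $\alpha_3:=0$. We require that $1$ and the nonzero $\alpha_j$ be linearly independent over $\mathbb Q$. Define
$$p_0:=0,\qquad p_j:=\alpha_je_1,\qquad q_j:=\bar b-p_{j-1}-p_j\qquad(j=1,2,3).$$
We call *anchors* the nonzero first coordinates of $p_1,p_2,p_3,q_2,q_3$. Choose $\eta\in(0,\delta/10]$ such that every sum of at most $m$ anchors, with repetitions allowed, either equals $1$ or differs from $1$ by more than $2\eta$. Set
$$\varepsilon:=\frac{\eta\delta}{12},\qquad M:=1+\frac1\eta,\qquad w:=\frac{\varepsilon}{200\,nM}.$$

Let $\Gamma$ be the middle-thirds Cantor set of the interval $[-w,w]$. Let $\kappa$ be the convex $\mathcal C^1$ function on $[-w,w]$ such that $\kappa(0)=0$ and $\kappa'$ is the Cantor function of $\Gamma$, scaled to increase from $-1$ to $1$. Thus $\kappa'(\Gamma)=[-1,1]$. Define
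$$\tau(s):=\min_{c\in\Gamma}\big(\kappa(c)+M|s-c|\big)\qquad(|s|\le2w).$$
Since $|\kappa'|\le1<M$, the function $\tau$ is $M$-Lipschitz, agrees with $\kappa$ on $\Gamma$, and lies above every tangent line of $\kappa$. On each gap of $\Gamma$ it has slope $M$ and then slope $-M$. It has slope $-M$ on $[-2w,-w]$ and slope $M$ on $[w,2w]$.

With $D_1=D_3:=[-w,w]^n$ and $D_2:=[-2w,2w]^n$, define $f_j:D_j\to\mathbb R$ by
$$f_1(y):=\frac1{2w}\sum_iy_i^2,\qquad f_2(x):=\sum_i\tau(x_i),\qquad f_3(h):=M\|h\| .$$

Let $f_0$ be a $\mathcal C^2$ function on $D_0$ that is a positive multiple of $g$ on $K$ and satisfies $\partial_i\partial_jf_0\not\equiv0$ for all $i\ne j$. To obtain one, cut off $g$ near $K$ and add a smooth bump elsewhere in $D_0$. We scale $f_0$ so that $|f_0|\le\varepsilon/100$, $|\partial_if_0|\le1/2$, and its Hessian has operator norm at most $1/(2w)$.

All four functions are $M$-Lipschitz for $\|\cdot\|$ and bounded by $\varepsilon/100$ in absolute value. For $j=1,2,3$ and $s\in D_{j-1}+D_j$, let
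$$F_j(s):=\min\{f_{j-1}(r)+f_j(r'):\ r\in D_{j-1},\ r'\in D_j,\ r+r'=s\}.$$
Each $F_j$ is also $M$-Lipschitz. Indeed, the domains are boxes, so a displacement of $s$ can be split between $r$ and $r'$ without cancellation in any coordinate.

### 2.2 A valid function

Let $(a_0,a_1,a_2,a_3):=(5,-3,0,0)$. An *item* is a point $t\in\mathbb R^n$ together with a number $\theta$, and its *cost* is $t_1+\theta$. We use seven families of items:
$$
\begin{aligned}
P_j\ (0\le j\le3):&\quad t=p_j+r,\quad \theta=\varepsilon a_j+f_j(r),&& r\in D_j;\\
Q_j\ (1\le j\le3):&\quad t=q_j-r,\quad \theta=-\varepsilon(a_{j-1}+a_j)-F_j(r),&& r\in D_{j-1}+D_j.
\end{aligned}
$$
If $m=3$, we keep in $Q_1$ only the items with $t_1\in\sqrt2+\mathbb Q$.

The coefficient of $\varepsilon$ is the *level* of the item. It is $5,-3,0,0$ on $P_0,\dots,P_3$ and $-2,3,0$ on $Q_1,Q_2,Q_3$. In every case $\theta$ differs from $\varepsilon$ times the level by at most $\varepsilon/50$.

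The items are of three kinds.

- The items of $P_0$ and $Q_1$ are *long*. Their first coordinates lie in $[\delta,\frac1m-\delta]$ and $[\frac{m-2}m+\delta,\frac{m-1}m-\delta]$, respectively.
- If $m=4$, the items of $P_3$ are *central*. Such an item has cost $t_1+M\|t\|$.
- All other items are *short*. Their first coordinates are within $3w$ of an anchor, and within $\delta/8$ of a positive multiple of $1/m$.

A non-central item has $t_1\ge\delta$ and $|\theta|\le6\varepsilon\le\eta t_1/2$. In particular, all costs are nonnegative.

**Lemma 5.** *Every finite list of items whose points sum to an element of $\bar b+\Lambda$ has total cost at least $1$.*

*Proof.* Let $h$ be the sum of the central points in the list, so $h=0$ if $m=3$. The central items cost at least $h_1+M\|h\|\ge\|h\|/\eta$, so we may assume $\|h\|<\eta$.

Let $T$ be the sum of the first coordinates of the other items. These cost at least $(1-\eta/2)T$, so we may assume $T<1+\eta$. Then $T+h_1-1$ is a multiple of $\beta^{-1}$ of absolute value less than $1+\eta<\beta^{-1}$. Hence $T+h_1=1$ and $|T-1|<\eta$. It remains to prove
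$$\sum\theta+M\|h\|\ge0,\tag{1}$$
where the sum runs over the non-central items.

Let $A,B,U$ be the numbers of items from $P_0,Q_1,P_1$. There are at most $m$ short items. Round their first coordinates to the nearest multiples of $1/m$, and let $\sigma/m$ be the sum of the rounded values. Then $U\le\sigma$, and the first coordinates of the long items sum to within $0.6\,\delta$ of $(m-\sigma)/m$. It follows that $A+B\neq1$.

*Case 1: $A+B\ge2$.* The first coordinates of the long items sum to at least $B(m-2)/m+\delta$, so
$$0\le\sigma\le m-1-B(m-2).$$
In particular $B\le2$. The total level is at least $5A-2B-3U$.

- If $B=0$, then $A\ge2$ and $U\le3$.
- If $B=1$, then $A\ge1$ and $U\le\sigma\le1$.
- If $B=2$, then $m=3$ and $\sigma=0$. Moreover $A\ge1$, because two numbers in $\sqrt2+\mathbb Q$ cannot sum to $1$.

So the total level is at least $\max\{1,5A-9\}$, unless $A=B=U=\sigma=1$. There are at most $A+6$ non-central items, and $(A+6)/50<\max\{1,5A-9\}$. Hence (1) holds, except possibly when the non-central items are one each from $P_0,P_1,Q_1$.

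*Case 2: $A+B=0$.* Since $3mw\le\eta$, the anchors of the items sum to within $2\eta$ of $1$, and hence to exactly $1$. Compare the coefficients of $1$ and of the nonzero $\alpha_j$. The list must consist of one item each from $P_1,P_2,Q_2$, or one each from $P_2,P_3,Q_3$. In the latter case, if $m=4$, the item of $P_3$ is absent and we supply the item at $0$, whose cost is $0$.

In all remaining situations, the points are $p_{j-1}+r$, $p_j+r'$ and $q_j-r''$ for some $j$, and $r+r'-r''+h\in\Lambda$. Every coordinate of this vector has absolute value less than $1$, so $r''=r+r'+h$. The left-hand side of (1) equals
$$f_{j-1}(r)+f_j(r')-F_j(r+r'+h)+M\|h\|.$$
This is nonnegative because $F_j$ is $M$-Lipschitz. ∎

Let $\rho(x)$ be the minimum of $1$ and the costs of the items congruent to $x$ modulo $\Lambda$. By Lemma 5, $\rho$ is valid. We fix a minimal valid function $\pi_0\le\rho$.

### 2.3 A face of $\mathcal M$

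Call $(r,r')\in D_{j-1}\times D_j$ a *$j$-pair* if $f_{j-1}(r)+f_j(r')=F_j(r+r')$ and $q_j-r-r'$ is the point of an item of $Q_j$. The second condition is automatic unless $m=3$ and $j=1$. For a $j$-pair, the three items at
$$p_{j-1}+r,\qquad p_j+r',\qquad q_j-r-r'$$
have sum $\bar b$ and total cost $1$.

Let $\Phi$ be the set of all $\pi\in\mathcal M$ whose values sum to $1$ on each of these triples. It is a closed face of $\mathcal M$. It contains $\pi_0$, and $\pi_0$ equals the cost on every item that occurs in such a triple.

Fix $\pi\in\Phi$ and write $\varphi_j(r):=\pi(p_j+r)$. By validity, every $j$-pair $(r,r')$ satisfies
$$\varphi_{j-1}(r+h)+\varphi_j(r'-h)\ge\varphi_{j-1}(r)+\varphi_j(r')\qquad\text{for every }h,\tag{2}$$
with equality if $(r+h,r'-h)$ is also a $j$-pair.

**Lemma 6.** *There are numbers $\lambda_i,\mu_i$ such that*
$$\varphi_3(se_i)-\varphi_3(0)=\lambda_iM|s|+\mu_is\qquad(|s|\le w),\tag{3}$$
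*and $\varphi_2(x)-\sum_i(\lambda_i\tau(x_i)+\mu_ix_i)$ is constant on $D_2$.*

*Proof.* Since $f_2$ is $M$-Lipschitz, $F_3=f_2$ on $D_2$. So $(x,0)$ is a 3-pair for every $x\in D_2$. So is $(x,h)\in D_2\times D_3$, whenever $x+h\in D_2$ and $f_2(x+h)=f_2(x)+M\|h\|$. For the latter pairs, equality in (2) gives
$$\varphi_2(x+h)=\varphi_2(x)+\varphi_3(h)-\varphi_3(0).\tag{4}$$

Apply (4) on the segment from $we_i$ to $2we_i$. It shows that the bounded function $s\mapsto\varphi_3(se_i)-\varphi_3(0)$ is additive on $[0,w]$, and hence linear there. The same holds on $[-w,0]$. This gives (3).

By (3) and by (2) for the pairs $(x,0)$, the function $\varphi_2$ is Lipschitz on every segment of $D_2$ parallel to $e_i$. By (4), its slope along such a segment is $\pm\lambda_iM+\mu_i$ wherever $\tau$ has slope $\pm M$. Since $|\Gamma|=0$, integration gives the last claim. ∎

**Lemma 7.** *The function $\varphi_1(y)-\sum_i\big(\lambda_iy_i^2/(2w)+\mu_iy_i\big)$ is constant on $D_1$.*

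*Proof.* Given $y\in D_1$, choose $c\in\Gamma^n$ with $\kappa'(c_i)=y_i/w$ for all $i$. The functions $f_1$ and $f_2$ have supporting affine functions at $y$ and $c$ with the same gradient $y/w$. So $(y,c)$ is a 2-pair, and (2) gives
$$\varphi_1(y+se_i)-\varphi_1(y)\ge\varphi_2(c)-\varphi_2(c-se_i)\qquad(|s|\le w).$$
As this holds for every $y\in D_1$, the function $\varphi_1$ is Lipschitz on segments of $D_1$ parallel to $e_i$.

For all but countably many values of $y_i$, the point $c_i$ is a limit of points of $\Gamma$ from both sides. Let $s\to0$ from both sides with $c_i-s\in\Gamma$. By Lemma 6, the right-hand side above is $(\lambda_iy_i/w+\mu_i)s+o(s)$. Therefore $\partial_i\varphi_1(y)=\lambda_iy_i/w+\mu_i$ almost everywhere on each such segment, and we integrate again. ∎

For $z\in D_0$, put $y(z):=w\nabla f_0(z)\in[-w/2,w/2]^n$. The bound on the Hessian of $f_0$ gives
$$f_0(z+h)+f_1(y(z)-h)\ge f_0(z)+f_1(y(z))$$
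whenever the left-hand side is defined. Let $Z$ be the set of $z$ for which $(z,y(z))$ is a 1-pair. If $m=4$, then $Z=D_0$. If $m=3$, then $Z$ is dense in $D_0$, because $z_1+w\,\partial_1f_0(z)$ is continuous and strictly increasing in $z_1$.

**Lemma 8.** *All the $\lambda_i$ have a common value $\lambda$. The function $E_\pi(z):=\varphi_0(z)-\lambda f_0(z)-\mu\cdot z$ satisfies $E_\pi(z')\ge E_\pi(z)$ for all $z\in Z$ and $z'\in D_0$.*

*Proof.* Let $v$ be the vector field with components $v_i:=\lambda_i\partial_if_0+\mu_i$. By (2) and Lemma 7, there is a constant $C$ such that
$$\varphi_0(z+h)-\varphi_0(z)\ge v(z)\cdot h-C\|h\|^2\qquad(z\in Z,\ \|h\|\le w/2).$$
Take a polygonal path in $D_0$ from $z\in Z$ to $z'\in D_0$. Approximate finer and finer subdivisions of it by points of $Z$, keeping the endpoints, and add the inequalities. In the limit, $\varphi_0(z')-\varphi_0(z)$ is at least the integral of $v$ along the path.

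Applying this to closed paths and their reverses shows that $v$ is a gradient. Hence $(\lambda_i-\lambda_j)\partial_i\partial_jf_0\equiv0$, and so $\lambda_i=\lambda_j$. The integral then equals $\lambda(f_0(z')-f_0(z))+\mu\cdot(z'-z)$, which proves the lemma. ∎

### 2.4 Choosing an extreme function

By (3), the quantities $\lambda$, $\mu$ and $E_\pi(z)$ are continuous affine functions of $\pi\in\Phi$. Fix $z_0\in Z$. By Lemma 8,
$$\Phi':=\{\pi\in\Phi:\ E_\pi(z)=E_\pi(z_0)\text{ for every }z\in D_0\}$$
is a closed face of $\Phi$.

We check that $\pi_0\in\Phi'$. The items of $P_3$ with $r=0$ and $r=\pm we_i$ occur in 3-pairs, so for $\pi_0$ we have $\lambda=1$ and $\mu=e_1$. Since $\pi_0\le\rho$, we get $E_{\pi_0}\le5\varepsilon$ on $D_0$, with equality on $Z$. By Lemma 8, equality holds throughout $D_0$.

By the Krein–Milman theorem, the face of $\Phi'$ on which $\lambda$ is largest has an extreme point $\pi$. This is an extreme point of $\mathcal M$ with $\lambda\ge1$, and on $D_0$ it is $\lambda f_0$ plus an affine function.

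Finally, if $m=4$ then $p_3=0$. In this case (3) and subadditivity show that $\pi$ is Lipschitz continuous. This proves Theorem 2. ∎

## 3 Proof of Theorem 3

From now on $n=1$, and we regard a minimal valid function $\pi$ as a function on $\mathbb T:=\mathbb R/\mathbb Z$. Local computations are made in $\mathbb R$.

The idea is as follows. A convex piece can be supported by a copy of half its length, this copy by another of half the length again, and so on. If this halving goes on forever, the copies have the same total length as the piece. If it stops, extremality forces some other relation, which uses at least as much room as the missing copies. Reflection then doubles everything.

### 3.1 Tight triples

A *triple* is a point $(x,y,c)\in\mathbb T^3$ with $x+y+c=b$; the order of the entries is immaterial. Its slack is
$$\Delta_\pi(x,y,c):=\pi(x)+\pi(y)+\pi(c)-1=\pi(x)+\pi(y)-\pi(x+y)\ge0 .$$
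A triple is *tight* if its slack is zero, and *trivial* if one of its entries is $0$.

A *perturbation* is a bounded function $\gamma\not\equiv0$ on $\mathbb T$ with $\gamma(0)=0$ and $\gamma(b-x)=-\gamma(x)$. Put $\Delta_\gamma(x,y,c):=\gamma(x)+\gamma(y)+\gamma(c)$. Suppose that
$$|\Delta_\gamma|\le C\Delta_\pi\quad\text{for some constant }C>0.\tag{5}$$
Then $\pi\pm\gamma/C$ are bounded and subadditive, hence nonnegative. By Theorem 1 they are minimal, so $\pi$ is not extreme. By compactness, it suffices to verify (5) in a neighborhood of each triple.

If $\pi$ is strictly convex on an open interval $J$, then it is strictly concave on $b-J$. So these intervals are disjoint in $\mathbb T$. Neither contains $0$ or $b$, because $\pi(2h)\le2\pi(h)$ and $\pi$ is largest at $b$. We call an open interval *curved* if $\pi$ is strictly convex or strictly concave on it.

**Lemma 9.** *If $c_0$ lies in a curved interval, there is $\epsilon>0$ such that $\Delta_\pi(c,h,b-c-h)\ge\epsilon|h|$ for all $c$ near $c_0$ and $h$ near $0$.*

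*Proof.* By subadditivity, for every $c'$ the slack is at least
$$[\pi(c'+h)-\pi(c')]-[\pi(c+h)-\pi(c)].$$
Fix $c_-<c_0<c_+$ in the interval. The difference quotients of $\pi$ near these three points are strictly ordered, with gaps bounded away from zero. Take $c'=c_-$ or $c'=c_+$, whichever makes the expression positive. ∎

**Lemma 10.** *Let $(x,y,c)$ and $(x+h,y+k,c-h-k)$ be tight. Suppose that $c$, $c-h$, $c-k$ and $c-h-k$ lie in one curved interval. Then $hk\le0$ if $\pi$ is convex there, and $hk\ge0$ if it is concave there.*

*Proof.* Add the slacks of $(x+h,y,c-h)$ and $(x,y+k,c-k)$, and subtract those of the two tight triples. This gives
$$\pi(c-h)+\pi(c-k)\ge\pi(c)+\pi(c-h-k).$$
The claim follows from strict convexity or concavity. ∎

**Lemma 11.** *Let $S\subseteq\mathbb R^2$ be compact, with coordinate projections $X$ and $Y$. Suppose that $(x-x')(y-y')$ is always nonnegative, or always nonpositive, for $(x,y),(x',y')\in S$. Then $|\{x+y:(x,y)\in S\}|\le|X|+|Y|$.*

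*Proof.* Cover $X$ by finitely many disjoint intervals $U_i$, and $Y$ by finitely many disjoint intervals $V_j$. Let $X_{ij}$ and $Y_{ij}$ be the convex hulls of the projections of $S\cap(U_i\times V_j)$. By hypothesis, the $X_{ij}$ with fixed $i$ have disjoint interiors, and so do the $Y_{ij}$ with fixed $j$. The set of sums is covered by the intervals $X_{ij}+Y_{ij}$, whose total length is at most $\sum|U_i|+\sum|V_j|$. Take the infimum over the covers. ∎

**Lemma 12.**

(i) *The points $x$ and $b-x$ have the same touching slopes.*

(ii) *Only countably many points have more than one touching slope.*

(iii) *If $(x,y,c)$ is tight and $\pi'(c)$ exists, then $\pi'(c)$ is a touching slope at $x$ and at $y$.*

*Proof.* Part (i) follows from symmetry. For (ii), a slope touching from below and a slope touching from above must coincide. If two distinct slopes touch from the same side, then $x$ is a strict local extremum of $t\mapsto\pi(t)-qt$ for some rational $q$. A function has only countably many strict local extrema. For (iii), the slack of $(x+h,y,c-h)$ gives $\pi(x+h)-\pi(x)\ge\pi(c)-\pi(c-h)$. ∎

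### 3.2 Chains

For the rest of this section, $\pi$ and $J$ are as in Theorem 3.

A *form* is a map $z\mapsto qz+r$ with $q\in\mathbb Q$ and $r\in\mathbb Q+\mathbb Qb$. We call $q$ its *speed*. A point $z\in J$ is *generic* if $\pi'(z)$ exists and $z\notin\mathbb Q+\mathbb Qb$. All but countably many points of $J$ are generic. Two forms that agree modulo $1$ at a generic point have the same speed.

Given integers $d\ge0$ and $k$, put $x_j(z):=2^{-j}(z+k)$. We say that $(d,k)$ is a *chain of depth $d$ at $z\in J$* if
$$\pi(x_j(z'))=2^{-j}\pi(z')\qquad\text{for }0\le j\le d\text{ and all }z'\text{ near }z.$$
Let $A_d$ be the open set of points that have a chain of depth $d$. Then $J=A_0\supseteq A_1\supseteq\cdots$. For a given chain, define
$$C(z):=\{x_j(z),\ b-x_j(z):\ 0\le j\le d\}\subseteq\mathbb T.$$
The function $\pi$ is strictly convex near each $x_j(z)$ and strictly concave near each $b-x_j(z)$. If $z$ is generic, these $2d+2$ points are distinct, and $\pi$ has derivative $\pi'(z)$ at each of them.

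The *links* at $z$ are the tight triples $(x_j(z),x_j(z),b-x_{j-1}(z))$ with $1\le j\le d$. The *halving triples* at $z$ are the two triples of the type $(y,y,b-x_d(z))$; they need not be tight.

**Lemma 13.** *Let $(d,k)$ be a chain at a generic point $z\notin A_{d+1}$. Then either both halving triples at $z$ are tight, or some tight triple meeting $C(z)$ is not trivial, not a link and not a halving triple.*

*Proof.* Suppose not. Replacing $k$ by $k+2^d$ if necessary, we may assume that every tight triple meeting $C(z)$ is trivial, a link, or
$$\Theta(z):=(x_{d+1}(z),\,x_{d+1}(z),\,b-x_d(z)).$$

We first show that the same description holds near $z$. By Lemma 9, a tight triple close to a trivial triple meeting $C(z)$ is trivial. For a triple $(x,y,b-x-y)$ close to a link or to $\Theta(z)$, subadditivity gives
$$\pi(x)+\pi(y)-\pi(x+y)\ \ge\ \tfrac12\big(\pi(2x)+\pi(2y)\big)-\pi(x+y).\tag{6}$$
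By strict convexity, the right-hand side is positive unless $x=y$.

Since $z$ is generic, a small neighborhood of $z$ has pairwise disjoint images under the forms $x_j$ and $b-x_j$ with $j\le d+1$. Since $\pi$ is continuous, tight triples meeting $C(z')$ accumulate, as $z'\to z$, only at tight triples meeting $C(z)$. So there is an interval $O\ni z$ such that, for $z'\in O$, every tight triple meeting $C(z')$ is trivial, a link at $z'$, or $\Theta(z')$.

If $\Theta(z')$ were tight for all $z'\in O$, we would have $z\in A_{d+1}$. Hence there is an open interval $O'\subseteq O$ on which $\Theta$ is never tight.

Let $\nu$ be the second derivative of $\pi$ on $O'$, which is a measure with full support. Take three disjoint nondegenerate compact intervals in $O'$. Some nonzero linear combination $u$ of their indicator functions satisfies $|u|\le1$ and $\int u\,d\nu=\int t\,u(t)\,d\nu(t)=0$. Then
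$$\gamma_0(z'):=\int\max\{z'-t,0\}\,u(t)\,d\nu(t)$$
is nonzero, Lipschitz and compactly supported in $O'$, and both $\pi\pm\gamma_0$ are convex on $O'$. Define a perturbation by
$$\gamma(x_j(z')):=2^{-j}\gamma_0(z'),\qquad\gamma(b-x_j(z')):=-2^{-j}\gamma_0(z')\qquad(z'\in O',\ 0\le j\le d),$$
and $\gamma:=0$ elsewhere.

We verify (5) locally. It is clear near a triple that is not tight, and near a triple with no entry in the support of $\gamma$. Any other triple is trivial or is a link at a point of $O'$.

- Near a trivial triple, $|\Delta_\gamma|=|\gamma(c)-\gamma(c+h)|=O(|h|)$, and Lemma 9 applies.
- Near the $j$th link, (6) is an equality, both for $\pi$ and for $\gamma$. As $\pi\pm\gamma$ are convex on $x_{j-1}(O')$, we obtain $|\Delta_\gamma|\le\Delta_\pi$.

Thus $\pi$ is not extreme, a contradiction. ∎

**Lemma 14.** *Fix a chain $(d,k)$. For all but countably many points $z\notin A_{d+1}$ at which it is a chain, one of the following holds:*

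(a) *both halving triples at $z$ are tight;*

(b) *for some form $y$ with speed at least $2^{-d}$ in absolute value, $y(z)\notin C(z)$ and $y(z)$ lies in a tight triple with a point of $C(z)$;*

(c) *there is a tight triple $(x,y,c)$ with $c\in C(z)$, $x\ne y$, and $x,y\notin C(z)$.*

*Proof.* Let $z$ be generic, and suppose that (a) fails. Let $(x,y,c)$, with $c\in C(z)$, be the triple given by Lemma 13.

Suppose first that $x\in C(z)$; the case $y\in C(z)$ is the same. Then $y=b-c-x$ is given by a form whose speed is a multiple of $2^{-d}$. This speed is not zero, as otherwise $x=b-c$ and the triple would be trivial.

We claim that $y\notin C(z)$. Otherwise, three speeds of the type $\pm2^{-j}$ sum to zero, so two of them are equal and the third is $-2$ times their common value. The triple is then a link or $(b-x_j,b-x_j,x_{j-1})$. The first is excluded, and the second has sum $2b\ne b$ in $\mathbb T$. So (b) holds.

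Now suppose $x,y\notin C(z)$. If $x\ne y$, then (c) holds. If $x=y$, then $y$ is given by a form whose speed is, in absolute value, half that of $c$. This gives (b), unless $c=b-x_d(z)$ or $c=x_d(z)$. The first possibility is a halving triple and is excluded.

In the second, $y$ is given by one of two forms. For each form, two nearby such values of $z$ would give tight triples with the same nonzero increment in their first two entries. Since $\pi$ is convex near $c$, this contradicts Lemma 10. So these values of $z$ are isolated, and there are countably many of them. ∎

### 3.3 Measuring the copies

**Lemma 15.** *Let $\epsilon>0$, and let $Z\subseteq J$ have positive measure. There are a compact set $Z'\subseteq Z$ of generic points, with $|Z'|>0$, and a measurable set $R\subseteq\mathbb T$ with $|R|\ge(4-\epsilon)|Z'|$, such that $\pi$ has a touching slope in $\pi'(Z')$ at every point of $R$.*

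*Proof.* Fix $d_0$ with $2^{1-d_0}\le\epsilon$. After passing to a subset of positive measure, we may assume that $Z$ consists of generic points, that one pair $(d,k)$ is a chain at all of them, and that either $d=d_0$ or $Z\cap A_{d+1}=\emptyset$.

To each $z\in Z$ we will attach finitely many points with touching slope $\pi'(z)$. Since $\pi'$ is injective on $Z$, Lemma 12(ii) has the following consequence:

$(\ast)$ *Outside a countable subset of $\mathbb T$, no point is attached to two different values of $z$.*

First attach the points of $C(z)$. For a compact set $Z'\subseteq Z$, their union $C(Z')$ has measure
$$2\sum_{j=0}^d2^{-j}|Z'|=(4-2^{1-d})|Z'|.$$
This proves the lemma if $d=d_0$.

Otherwise, we find $Z'$ and a set $E$ with $|E|\ge2^{-d}|Z'|$ such that $E$, $b-E$ and $C(Z')$ are disjoint up to null sets. Their union is then the required set $R$. The touching slopes on $E$ and $b-E$ will be correct by Lemma 12(i) and (iii).

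There are countably many forms. So we may assume that the same alternative of Lemma 14 holds throughout $Z$, with the same forms for the point of $C(z)$ and, in case (b), for $y$.

*Case (a).* Take any compact $Z'\subseteq Z$ of positive measure, and let $E$ be the union of $x_{d+1}(Z')$ and $x_{d+1}(Z')+\frac12$. For each $z$, the two new points, their reflections and the points of $C(z)$ are distinct. By $(\ast)$, the disjointness holds and $|E|=2^{-d}|Z'|$.

*Case (b).* Take $Z'$ so small that $y:Z'\to\mathbb T$ is injective, and let $E:=y(Z')$. Then $|E|\ge2^{-d}|Z'|$. The points $y(z)$ and $b-y(z)$ are distinct and lie outside $C(z)$, so $(\ast)$ applies again.

*Case (c).* Write $c(z)$ for the fixed form. Consider the pairs $(z,x)$ such that $(d,k)$ is a chain at $z$ and $(x,\,b-c(z)-x,\,c(z))$ is as in (c). They form the intersection of a closed set and an open set. This set is a countable union of compact sets, each so small that Lemma 10 applies to any two of its triples. The projection of one of them meets $Z$ in positive measure.

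For $z$ in this projection, let $x(z)$ be the least corresponding value of $x$, and put $y(z):=b-c(z)-x(z)$. By Lusin's theorem, these functions are continuous on a compact set $Z'\subseteq Z$ of positive measure. Lemmas 10 and 11 give
$$|x(Z')|+|y(Z')|\ge|c(Z')|\ge2^{-d}|Z'|.$$
For each $z$, the four points $x(z),y(z),b-x(z),b-y(z)$ lie outside $C(z)$. We have $x(z)\neq y(z)$ by (c), and $x(z)\ne b-y(z)$ because $c(z)\ne0$. So any coincidence among the four occurs at one of the two solutions of $2x=b$. By $(\ast)$, we can take $E:=x(Z')\cup y(Z')$. ∎

We can now prove Theorem 3. Fix $\epsilon>0$, and take a maximal family of pairwise disjoint sets $Z'$ as in Lemma 15. The family is countable, and by maximality it covers almost all of $J$. By Lemma 12(ii), the corresponding sets $R$ are disjoint up to a countable set. Their union therefore has measure at least $(4-\epsilon)|J|$. Taking the union over a sequence $\epsilon\to0$ completes the proof. ∎

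## 4 Proof of Theorem 4

Here $\pi$ need not be continuous, or even measurable. We use only Section 3.1 and the notion of a generic point. We may assume $b\le1/2$. Put $\zeta:=(1+b)/3=(2-\beta)/3$, and suppose that $\pi$ is strictly convex on an open interval $J$ of length $\ell>\zeta$.

The interval $J$ avoids $0$, $b/2$, $b$ and $(1+b)/2$. So either $J$ or $b-J$ is an interval
$$N_1=(\alpha,\alpha+\ell)\subseteq(b,(1+b)/2).$$
Here $b\le\alpha<\zeta/2$, and therefore $\zeta\in N_1$. Let $N:=N_1\cup(b-N_1)$. Its complement $G$ in $\mathbb T$ is the union of
$$G_1=[b-\alpha,\alpha]\subseteq(b-\zeta/2,\ \zeta/2),\qquad G_2=[\alpha+\ell,\ 1+b-\alpha-\ell]\subseteq(b+\zeta,\ 1-\zeta).$$
Using $3\zeta=1+b$, we obtain
$$G_1+G_1\subseteq(2\zeta-1,\zeta),\qquad G_1+G_2\subseteq(\zeta,2\zeta),\qquad G_2+G_2\subseteq(2\zeta,1+\zeta).$$
Thus $G+G$ contains neither $\zeta$ nor $b-\zeta\equiv2\zeta$. Moreover, $b-2\zeta\equiv\zeta$ and $b-4\zeta\equiv-\zeta$ do not belong to $G$. Since $G$ is compact, we can choose a generic point $z\in N_1$ near $\zeta$ such that, with $C:=\{z,b-z\}$,
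$$C\cap(G+G)=\emptyset\qquad\text{and}\qquad b-2c\in N\ \text{ for each }c\in C.$$

**Claim.** *Every nontrivial triple $(x,y,c)$ with $c\in C$ has a neighborhood on which $\Delta_\pi$ is bounded away from zero.*

*Proof of claim.* Suppose that $(x_i,y_i,c_i)\to(x,y,c)$ with slack tending to zero. Since $x+y\in C$, we may assume $x\in N$. Compare with the triples $(x_i+h,y_i,c_i-h)$, and use the continuity of $\pi$ on $N$. For small $h$ this gives
$$\pi(x+h)-\pi(x)\ge\pi(c)-\pi(c-h).$$
So $\pi'(z)$ is a touching slope at $x$. As both components of $N$ are curved, this forces $x\in C$. The triple is nontrivial, so $x=c$ and $y=b-2c\in N$. The same argument then gives $y\in C$, which is impossible because $z$ is generic. ◇

The triples meeting $C$ form a compact set. It is covered by finitely many neighborhoods given by the claim and by Lemma 9. These neighborhoods also cover all triples with an entry in a sufficiently small neighborhood $V$ of $C$.

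Let $\gamma$ be a Lipschitz perturbation supported in $V$. On the neighborhoods given by the claim, (5) holds because $\gamma$ is bounded. On those given by Lemma 9, it holds because $|\Delta_\gamma|=O(|h|)$. Elsewhere $\Delta_\gamma=0$. Hence $\pi$ is not extreme. ∎

## 5 Concluding remarks

The bound of Theorem 3 comes from extremality, as Lipschitz minimal functions can be strictly convex on intervals of any length below $\beta/2$. To see this for $b\le1/2$, take a closed interval $K\subseteq(b,(1+b)/2)$ and a Lipschitz function $g:K\to[1/3,2/3]$. For $x\in K$, give cost $g(x)$ to $x$ and cost $1-g(x)$ to $b-x$. Give cost $M|h|$ to every $h\in\mathbb R$. For large $M$ this defines a valid function as in Section 2.2, and every minimal function below it is Lipschitz and equals $g$ on $K$.

Our bounds determine $\sup_b\ell_c(b)=1/4$, and the limits of $\ell_c(b)$ and $\ell(b)$ as $b$ tends to an integer. They do not determine these quantities for a fixed $b$. We also do not know the largest possible volume of a strictly convex piece when $n\ge2$. The proof of Theorem 3 relies on Lemma 11, which is one-dimensional.

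Finally, the $\mathcal C^2$ hypothesis in Theorem 2 is used to touch the graph of $f_0$ from below with one fixed paraboloid at every point. We do not know whether every continuous function, or even every $\mathcal C^1$ function, is a piece of a continuous extreme function after rescaling. Discontinuous extreme functions can be very irregular [6], but a negative answer would still give an obstruction to extremality among continuous functions that is visible on arbitrarily short intervals.
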